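# Sharp Linear Rates of a Modified Hestenes-Stiefel Method at Nondegenerate Minimizers under Summable Line Search Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Wei, Huang and Tao proved that their modified Hestenes-Stiefel (MHS) method is globally convergent. We determine its worst-case rate, without restarts and with summable relative line search errors, at a minimizer where the Hessian is Lipschitz and positive definite with condition number $\kappa>1$. If the starting point is close and the sum of the errors is small, with thresholds independent of the dimension, then the root convergence factor is at most an explicit algebraic function $\rho(\kappa)$, where $1-\rho(\kappa)\sim(4+2\sqrt5)/\kappa$. This factor is attained, with exact line searches and in a suitable finite dimension, by strongly convex functions arbitrarily close to a quadratic. Hence the $\sqrt\kappa$ rate of linear conjugate gradients has no dimension-free local counterpart for this method. For convergent runs from arbitrary starting points, the sharp factor is $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$.

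**Keywords** conjugate gradient method; rate of convergence; lower bound; line search.

**MR(2020) Subject Classification** 90C30; 65K05

## 1. Introduction

A conjugate gradient method minimizes a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ by the iteration

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

where $g_k=g(x_k)$ and $t_k>0$. With $y_k=g_{k+1}-g_k$, the Hestenes-Stiefel [7] and Dai-Yuan [3] parameters are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Wei, Huang and Tao [12] introduced the MHS parameter

$$\beta_k=\frac{\|g_k\|^2-(g_k^Tg_{k-1})^2/\|g_{k-1}\|^2}{d_{k-1}^Ty_{k-1}}=\beta_k^{\rm DY}\sin^2\alpha_k, \tag{1.2}$$

where $\alpha_k=\angle(g_k,g_{k-1})$. They used the strong Wolfe-Powell (SWP) conditions

$$f(x_{k+1})-f(x_k)\le\delta t_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.3}$$

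with $0<\delta<\sigma<1/2$. For a bounded level set and a Lipschitz gradient, they proved sufficient descent and $\liminf\|g_k\|=0$. Since $0\le\beta_k\le\beta_k^{\rm DY}$, convergence also follows from Dai and Yuan [4]. Neither theorem gives a rate.

On a convex quadratic with exact line searches, MHS is the linear conjugate gradient method, whose dimension-free factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Greenbaum [6] showed that slightly perturbed linear recurrences behave like exact ones for a slightly enlarged spectrum, so one might expect nearly the same factor close to a nondegenerate minimizer. On the other hand, Crowder and Wolfe [2] and Powell [11] showed that a nonstandard first direction can leave the classical method only linearly convergent. Knyazev and Lashuk [8] slowed it to the steepest descent factor $(\kappa-1)/(\kappa+1)$ by changing the preconditioner at every step. Das Gupta, Freund, Sun and Taylor [5] gave bounds, and computer-assisted examples of a few steps, for the Polak-Ribière-Polyak and Fletcher-Reeves methods on strongly convex functions. Recently, Yang and Yuan [13] found the sharp factor of the Barzilai-Borwein method. We know of no published sharp rate for (1.2).

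For $\kappa>1$, define $b$, $\rho$ and $\bar\rho$ by

$$\frac{b(2+b)^2}{(1+b)^3}=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\quad 0<b<\frac{\sqrt5-1}{2},\qquad \rho=\sqrt{b(1+b)},\qquad \bar\rho=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}. \tag{1.4}$$

The function $b(2+b)^2/(1+b)^3$ increases from 0 to 1 on this interval, so $b$ is well defined. Let $R=\limsup\|g_k\|^{1/k}$. Suppose that the Hessian is Lipschitz near a minimizer and is positive definite there with condition number $\kappa$, and that the relative line search errors are summable. We prove the following.

(a) If the iterates stay close to the minimizer and the sum of the errors is small, then $R\le\rho$. The thresholds do not depend on $n$ (Theorem 3.2).

(b) However small these thresholds are, $R=\rho$ occurs in some finite dimension, for a strongly convex function and exact line searches (Theorem 4.1).

(c) Every run converging to the minimizer has $R\le\bar\rho$, and $R\le\rho$ if $\sum\cos^2\alpha_k=\infty$. The value $\bar\rho$ is attained in $\mathbb R^4$ (Theorems 3.1 and 4.2).

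The main results are (a) and (b). For large $\kappa$, they say that the local worst case of MHS is faster than that of steepest descent only by a constant factor, which tends to $2+\sqrt5$, the cube of the golden ratio. Statement (c) shows that the closeness assumption in (a) cannot be dropped.

| $\kappa$ | Linear conjugate gradients | $\rho$ | $\bar\rho$ | Steepest descent |
|---|---|---|---|---|
| 10 | 0.5195 | 0.5771 | 0.7093 | 0.8182 |
| 100 | 0.8182 | 0.9240 | 0.9615 | 0.9802 |
| 1000 | 0.9387 | 0.9916 | 0.9960 | 0.9980 |

Table 1.1 Worst-case factors per iteration

Several tools have earlier sources. Extremal orbits on two eigenvectors appear in Akaike [1] and in [13], which also averages along limit orbits. Prescribing conjugate gradient coefficients through a tridiagonal matrix goes back to [7] and is used in [6]. The function $\Delta$ of Section 3 is modelled on the generating function of the integrals of the Neumann system; see Moser [9]. The number $\bar\rho^2$ is the classical bound for two linear conjugate gradient steps, and related two-step estimates occur in eigenvalue computation [10].

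Section 2 states the algorithm and reduces its analysis to quadratics. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2. Algorithm and preliminaries

We allow the line search tolerance to vary with $k$. The upper bounds do not use the first condition in (1.3), while the examples satisfy both conditions.

**Algorithm 2.1** (MHS)

Step 0. Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

Step 1. Stop if $g_k=0$. Otherwise choose $t_k>0$ so that $x_{k+1}=x_k+t_kd_k$ satisfies $|g_{k+1}^Td_k|\le\sigma_k|g_k^Td_k|$.

Step 2. Form $d_{k+1}$ from (1.1) and (1.2), increase $k$ by one, and return to Step 1.

**Assumption A** The function $f$ is twice continuously differentiable on the closed ball $\mathcal B$ of radius $D$ about a stationary point $x^*$. The matrix $A=\nabla^2f(x^*)$ has smallest eigenvalue 1 and largest eigenvalue $\kappa>1$, and $\|\nabla^2f(x)-A\|\le M\|x-x^*\|$ on $\mathcal B$.

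**Assumption B** The tolerances satisfy $0\le\sigma_k\le1/2$ and $\sum\sigma_k<\infty$.

Taking the smallest eigenvalue to be 1 only fixes the scale of $f$. We set $R=0$ for a terminating run, and assume from now on that $g_k\ne0$ for all $k$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\kappa$. Put

$$G_k=\|g_k\|^2,\quad E_k=g_k^TA^{-1}g_k,\quad s_k=\sin^2\alpha_k,\quad a_k=\frac{g_k^Tg_{k-1}}{G_{k-1}},\quad v_k=-\frac{d_k}{g_k^Td_k},\quad l_k=g_{k+1}^Tv_k.$$

Then $g_k^Tv_k=-1$, $|l_k|\le\sigma_k$, and $\beta_{k+1}d_k=s_{k+1}G_{k+1}v_k/(1+l_k)$. It follows that every $d_k$ is a descent direction and that

$$v_{k+1}=\hat s_{k+1}\Big(v_k-\frac{l_kg_{k+1}}{G_{k+1}}\Big)-\frac{g_{k+1}}{G_{k+1}},\qquad \hat s_{k+1}=\frac{s_{k+1}}{1+(1-s_{k+1})l_k}. \tag{2.1}$$

Here $0\le\hat s_k\le2s_k$ and $1-\hat s_k\ge(1-s_k)/2$. We compare each step with an exact step for the Hessian $A$, using

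$$\bar g_{k+1}=g_k+\frac{Av_k}{v_k^TAv_k},\qquad \epsilon_k=\sigma_k+M\max\{\|x_k-x^*\|,\|x_{k+1}-x^*\|\}.$$

**Lemma 2.1** *Let Assumptions A and B hold. There is $\bar\epsilon=\bar\epsilon(\kappa)>0$ with the following property. If $x_k\in\mathcal B$ and $\epsilon_k\le\bar\epsilon$ for all $k\ge k_0$, then for $k>k_0$,*

$$\|g_{k+1}-\bar g_{k+1}\|\le C\epsilon_k\|g_k\|,\qquad 1\le\|g_k\|\|v_k\|\le C,\qquad E_{k+1}\le(1-c)E_k, \tag{2.2}$$

*and $\sum\epsilon_k<\infty$. If $k_0=1$, then (2.2) also holds for $k=1$, and $\sum\epsilon_k\le C(MD+\sum\sigma_k)$.*

**Proof** The mean Hessian $A_k$ along step $k$ satisfies $\|A_k-A\|\le\epsilon_k$. Since $y_k^Tv_k=1+l_k$, we have $y_k=(1+l_k)A_kv_k/(v_k^TA_kv_k)$. Together with $\|g_k\|\|v_k\|\ge1$, this gives the first inequality and $\|y_k\|\|v_k\|\le C$.

The distance from $g_{k+1}$ to the line through $g_k$ is at most $\|y_k\|$, so $s_{k+1}\|g_{k+1}\|\le\|y_k\|$. Hence (2.1) gives $\|g_{k+1}\|\|v_{k+1}\|\le1+2\|y_k\|\|v_k\|\le C$. Also $\|g_1\|\|v_1\|=1$.

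Next, $\bar g_{k+1}^TA^{-1}\bar g_{k+1}=E_k-1/(v_k^TAv_k)\le(1-2c)E_k$, which gives the third inequality when $\bar\epsilon$ is small. The bounds on $\sum\epsilon_k$ follow because $c\|g_k\|\le\|x_k-x^*\|\le C\|g_k\|$. □

A *quadratic run* for $A$ is a sequence $(g_k,v_k)_{k\ge1}$ with $g_k^Tv_k=-1$ and

$$g_{k+1}=g_k+t_kG_kAv_k,\qquad t_k=\frac1{G_kv_k^TAv_k},\qquad v_{k+1}=s_{k+1}v_k-\frac{g_{k+1}}{G_{k+1}}. \tag{2.3}$$

This is MHS on $\frac12x^TAx$ with exact line searches, an arbitrary first descent direction, and $d_k=G_kv_k$. The proof above gives (2.2) with $\epsilon_k=0$ for $k\ge2$. Thus $t_k$ and $\psi_k:=G_k/E_k$ are bounded above and away from zero. We call the run *$r$-slow* if $E_k\ge r^{2(k-1)}E_1$ for all $k$.

**Lemma 2.2** *Consider a run as in Lemma 2.1, or a quadratic run, with $R>r>0$. There are indices $k_j\to\infty$ such that the sequences $(g_{k_j+i}/\|g_{k_j}\|,\ \|g_{k_j}\|v_{k_j+i})_{i\ge0}$ converge termwise to an $r$-slow quadratic run.*

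**Proof** For each $j$ there are arbitrarily large $k$ with $E_{k+i}\ge r^{2i}E_k$ for $1\le i\le j$. Otherwise we could chain intervals of length at most $j$ on which this inequality fails, and the monotonicity of $E_k$ would give $R\le r$. Choose such indices $k_j\to\infty$. For fixed $i$, the rescaled vectors are bounded and bounded away from zero. A diagonal subsequence converges, and (2.1) and (2.2) become (2.3) in the limit. □

The next lemma uses the precise form of (1.2). The quantity $1-a_{k+1}$ appears in both of its statements.

**Lemma 2.3** *Put $K=\sqrt\kappa+1/\sqrt\kappa$. Every quadratic run satisfies*

$$\frac{a_{k+2}}{t_{k+1}}=s_{k+1}(1-a_{k+1})\frac{a_{k+1}}{t_k}, \tag{2.4}$$

$$t_k\psi_{k+1}+(1-a_{k+1})^2+s_{k+1}\frac{G_{k+1}}{G_k}\le K\sqrt{s_{k+1}t_k\psi_{k+1}}. \tag{2.5}$$

**Proof** Write $a=a_{k+1}$ and $s=s_{k+1}$, so that $1-s=a^2G_k/G_{k+1}$. By (2.3),

$$a_{k+2}=g_{k+2}^T(sv_k-v_{k+1})=s\,g_{k+2}^Tv_k=s\,\frac{t_{k+1}G_{k+1}}{t_kG_k}\,v_{k+1}^Ty_k.$$

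Since $v_{k+1}^Ty_k=s-1+aG_k/G_{k+1}=a(1-a)G_k/G_{k+1}$, we obtain (2.4).

The vectors $g_{k+1}/\sqrt{E_{k+1}}$ and $y_k/\sqrt{t_kG_k}$ are orthonormal in the $A^{-1}$ inner product. Their Euclidean Gram matrix therefore has eigenvalues in $[1,\kappa]$, and its trace is at most $K$ times the square root of its determinant. The determinant is $s\psi_{k+1}/t_k$, and $\|y_k\|^2=(1-a)^2G_k+sG_{k+1}$. This gives (2.5). □

Finally, for $0<r<1$ and $0<s\le1$, put

$$F(r,s)=\frac{(1+r)(1+sr)}{(1-r)(1-sr)},\qquad H(r,s)=\frac{1-r^2+s^{-2}+sr^2}{\sqrt{s(1-r^2)}},\qquad s_*=\frac1{1+b}.$$

The function $F$ increases strictly in both variables, and $H$ decreases strictly in $s$. Writing the numerator of $H$ as $(1-s)(1-r^2)+s+s^{-2}$ shows that $H$ increases strictly in $r$. Substitution in (1.4) gives

$$s_*\rho^2=b,\qquad 1-s_*^2\rho^2=s_*,\qquad F(\rho,s_*)=\kappa,\qquad H(\rho,s_*)=K. \tag{2.6}$$

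As $\kappa\to\infty$ we have $s_*\rho\to(\sqrt5-1)/2$, so the third identity yields $1-\rho\sim2(2+\sqrt5)/\kappa$. Moreover,

$$\frac{1+\bar\rho^2}{1-\bar\rho^2}=\frac{K^2}4=\frac{(1+b)^3}{1-\rho^2}>\frac{1+\rho^2}{1-\rho^2},$$

so $\bar\rho>\rho$.

## 3. Convergence rate results

For $\tau>1$ let $Z_\tau=[0,1/\tau]\cup[\tau\kappa,\infty)$. For $z\in Z_\tau$, put $S=(A-zI)^{-1}$ and

$$X(g)=g^TSg,\qquad V(v)=z\,v^TASv,\qquad J(g,v)=\tfrac12-z\,g^TSv,\qquad \Delta(g,v)=J^2-XV.$$

The forms $X$ and $V$ are nonnegative on the left interval of $Z_\tau$ and nonpositive on the right one. Both $\|zS\|$ and $\|AS\|$ are at most $\tau/(\tau-1)$. We write $\Delta_k=\Delta(g_k,v_k)$.

**Lemma 3.1** (i) *If $g^Tv=-1$, $g'=g+\theta Av$ and $g'^Tv=0$, then $\Delta(g',v)=\Delta(g,v)$.*

(ii) *If $g\neq0$, $g^Tw=0$ and $w'=w-g/\|g\|^2$, then $\Delta(g,w')=\Delta(g,w)$.*

(iii) *Suppose that $g^Tv\in\{-1,0\}$ and $\Delta(g,v)>0$ on $Z_\tau$. Then $J(g,v)>0$ on the left interval, and $J(g,v)$ has the sign of $\frac12+g^Tv$ on the right interval. If $g^Tv=0$ and $0\le s\le1$, then on $Z_\tau$,*

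$$\Delta(g,sv)\ge\Big(s\sqrt{\Delta(g,v)}+\frac{1-s}2\Big)^2. \tag{3.1}$$

**Proof** We use $AS=I+zS$. Let $J$ and $J'$ be the values before and after the change. In case (i),

$$J-J'=\theta V(v),\qquad X(g)-X(g')=\theta(J+J'). \tag{3.2}$$

In case (ii),

$$J'-J=\frac{zX(g)}{\|g\|^2},\qquad V(w')-V(w)=\frac{z(J+J')}{\|g\|^2}. \tag{3.3}$$

In both cases $J^2$ and $XV$ change by the same amount.

For (iii), the inequality $J^2\ge\Delta>0$ shows that $J$ has constant sign on each interval. Its value at $z=0$ is $\frac12$, and its limit as $z\to\infty$ is $\frac12+g^Tv$. When $g^Tv=0$ we thus have $J\ge\sqrt\Delta$, and (3.1) follows from $\Delta(g,sv)=s^2\Delta+s(1-s)J+(1-s)^2/4$. □

**Lemma 3.2** *Consider a run as in Lemma 2.1, and let $\tau>1$.*

(i) *If $k_0=1$ and $\sum\epsilon_k$ is sufficiently small in terms of $\kappa$ and $\tau$, then $\Delta_k\ge1/8$ on $Z_\tau$ for all $k$.*

(ii) *If $\sum(1-s_k)=\infty$, then $\Delta_k\ge1/8$ on $Z_\tau$ for all large $k$.*

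**Proof** Put $v'=v_k-l_kg_{k+1}/G_{k+1}$. By (2.1) and Lemma 3.1(ii), $\Delta_{k+1}=\Delta(g_{k+1},\hat s_{k+1}v')$. We have

$$\|g_{k+1}\|\|v'-v_k\|=|l_k|,\qquad \|g_{k+1}-\bar g_{k+1}\|\|v_k\|\le C\epsilon_k,\qquad \|g_{k+1}\|\|v_k\|\le C.$$

Expanding $\Delta$ therefore gives $|\Delta_{k+1}-\Delta(\bar g_{k+1},\hat s_{k+1}v_k)|\le C_\tau\epsilon_k$ on $Z_\tau$, where $C_\tau$ depends only on $\kappa$ and $\tau$. Also $\Delta(\bar g_{k+1},v_k)=\Delta_k$ by Lemma 3.1(i).

Let $\gamma_k(\tau)=\frac14-\inf_{Z_\tau}\Delta_k$. This is nonnegative because $\Delta_k=\frac14$ at $z=0$. For $\frac1{16}\le\lambda\le\frac14$ and $0\le s\le1$,

$$\Big(s\sqrt\lambda+\frac{1-s}2\Big)^2\ge\lambda+\frac23(1-s)\Big(\frac14-\lambda\Big).$$

Hence (3.1) gives

$$\gamma_{k+1}(\tau)\le\Big(1-\frac{1-s_{k+1}}3\Big)\gamma_k(\tau)+C_\tau\epsilon_k\qquad\text{whenever }\gamma_k(\tau)\le\frac3{16}. \tag{3.4}$$

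Since $\Delta_1=\Delta(g_1,0)=\frac14$, part (i) holds when $C_\tau\sum\epsilon_k\le\frac18$.

Now suppose that $\sum(1-s_k)=\infty$. If $\gamma_k(\tau)\le\frac18$ for infinitely many $k$, then (3.4) and $\sum\epsilon_k<\infty$ imply $\gamma_k(\tau)\to0$. The functions $\gamma_k$ are nonincreasing in $\tau$. By (2.2), they are locally equicontinuous on $(1,\infty)$ and tend to zero as $\tau\to\infty$, uniformly in $k$. Thus $\tau_1=\inf\{\tau:\gamma_k(\tau)\to0\}$ is finite. If $\tau_1>1$, equicontinuity provides $\tau<\tau_1$ with $\gamma_k(\tau)\le\frac18$ for all large $k$, a contradiction. So $\tau_1=1$, which proves (ii). □

We now average along an $r_0$-slow quadratic run. Given integers $N\to\infty$, the *mean* of a bounded nonnegative sequence is the limit of its geometric means over $1\le k\le N$. We pass to subsequences of the integers $N$ as needed for these limits to exist. Means are monotone and multiplicative, and they are superadditive by the arithmetic-geometric mean inequality. A sequence bounded above and away from zero has the same mean as its shift.

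Let $r,s,t,\psi$ be the means of $\|g_{k+1}\|/\|g_k\|$, $s_{k+1}$, $t_k$, $\psi_k$. Then $r_0\le r<1$, and $s>0$ by (2.5). The identity $1=E_{k+1}/E_k+t_k\psi_k$ gives

$$t\psi\le1-r^2. \tag{3.5}$$

The next inequality interpolates between the steepest descent bound ($s\to0$) and the linear conjugate gradient bound ($s=1$).

**Lemma 3.3** *If an $r_0$-slow quadratic run satisfies $\Delta_k>0$ on $Z_\tau$ for all $k$, then $F(r,s)\le\tau^2\kappa$.*

**Proof** Fix $z\in\{1/\tau,\tau\kappa\}$. Put $\xi_k=|X(g_k)|^{1/2}$, $\nu_k=|V(v_k)|^{1/2}$ and $u_k=G_k\nu_k/\xi_k$. By (2.2), $u_k$ is bounded above and away from zero, and both $\xi_{k+1}/\xi_k$ and $\nu_k/\nu_{k+1}$ have mean $r$. Let $u$ be the mean of $u_k$.

By Lemma 3.1, $\Delta>0$ on $Z_\tau$ at each of the pairs

$$(g_k,v_k),\quad(g_{k+1},v_k),\quad(g_{k+1},s_{k+1}v_k),\quad(g_{k+1},v_{k+1}).$$

In particular, $|J|\ge\sqrt{XV}$ at each pair.

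For $z=1/\tau$, all four values of $J$ are positive. The second identities in (3.2) and (3.3), after division by $\xi_k+\xi_{k+1}$ and $\nu_{k+1}+s_{k+1}\nu_k$ respectively, give

$$1\ge\frac{\xi_{k+1}}{\xi_k}+t_ku_k,\qquad 1\ge s_{k+1}\frac{\nu_k}{\nu_{k+1}}+\frac z{u_{k+1}}.$$

Taking means and eliminating $u$, we obtain $t/\tau\le(1-r)(1-sr)$.

For $z=\tau\kappa$, the four signs are $-,+,+,-$. The first identities in (3.2) and (3.3) give

$$t_ku_k\ge1+\frac{\xi_{k+1}}{\xi_k},\qquad \frac z{u_{k+1}}\ge1+s_{k+1}\frac{\nu_k}{\nu_{k+1}}.$$

Hence $t\tau\kappa\ge(1+r)(1+sr)$. Dividing the two estimates proves the lemma. □

**Lemma 3.4** *A quadratic run with $\Delta_k\ge1/8$ on $Z_\tau$ for all $k$ and all $\tau>1$ is not $r_0$-slow for any $r_0>\rho$.*

**Proof** Suppose that it is. If $a_k\to0$, apply Lemma 2.2 with $r_1\in(\rho,r_0)$. The limit is an $r_1$-slow run with the same bounds on $\Delta_k$ and with $a_k\equiv0$, hence $s_k\equiv1$. Lemma 3.3 gives $F(r_1,1)\le\kappa=F(\rho,s_*)$, which is impossible.

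If $a_k\not\to0$, choose the integers $N$ so that $|a_{N+2}|$ stays away from zero. By (2.4), the mean $B$ of $|1-a_{k+1}|$ then satisfies $sB\ge1$. Taking means in (2.5), we get

$$\frac{t\psi+s^{-2}+sr^2}{\sqrt{s\,t\psi}}\le K.$$

The left side decreases in $t\psi\in(0,1]$, so (3.5) gives $H(r,s)\le K=H(\rho,s_*)$. Since $r>\rho$, this forces $s>s_*$. Then $F(r,s)>F(\rho,s_*)=\kappa$, which contradicts Lemma 3.3 as $\tau\downarrow1$. □

**Theorem 3.1** *Let Assumptions A and B hold, and suppose that the iterates of Algorithm 2.1 converge to $x^*$. Then $R\le\bar\rho$. If $\sum\cos^2\alpha_k=\infty$, then $R\le\rho$.*

**Proof** Lemma 2.1 applies for some $k_0$. If $\sum\cos^2\alpha_k=\infty$ and $R>\rho$, then Lemmas 2.2 and 3.2(ii) produce a run that contradicts Lemma 3.4.

Otherwise $s_k\to1$. For $0<r_0<R$, Lemma 2.2 gives an $r_0$-slow quadratic run whose consecutive gradients are orthogonal. Every quadratic run satisfies

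$$Ag_k=\frac{g_k-g_{k+1}}{t_k}+\frac{\beta_k(g_k-g_{k-1})}{t_{k-1}},\qquad k\ge2. \tag{3.6}$$

By this identity and the Kantorovich inequality $(g^TAg)(g^TA^{-1}g)\le K^2\|g\|^4/4$,

$$\frac1{t_{k+1}}+\frac{G_{k+1}}{t_kG_k}=\frac{g_{k+1}^TAg_{k+1}}{G_{k+1}}\le\frac{K^2}4\psi_{k+1}.$$

Taking means and using (3.5) gives $1+r^2\le K^2(1-r^2)/4$. Hence $r_0\le r\le\bar\rho$. □

**Theorem 3.2** *For each $\kappa>1$ there is $\epsilon_*>0$, independent of $n$, with the following property. If Assumptions A and B hold, all iterates of Algorithm 2.1 lie in $\mathcal B$, and $MD+\sum\sigma_k\le\epsilon_*$, then $x_k\to x^*$ and $R\le\rho$.*

**Proof** Since $F(\rho,1)>\kappa$, we can fix $\tau>1$ with $\tau^2\kappa<F(\rho,1)$. Choose $\epsilon_*$ so that Lemma 2.1 applies with $k_0=1$ and Lemma 3.2(i) applies to this $\tau$. Then $x_k\to x^*$.

By Theorem 3.1, we may assume that $s_k\to1$. If $R>r_0>\rho$, Lemma 2.2 gives an $r_0$-slow quadratic run with $s_k\equiv1$ and $\Delta_k\ge1/8$ on $Z_\tau$. Lemma 3.3 yields $F(r_0,1)\le\tau^2\kappa<F(\rho,1)$, a contradiction. □

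The iterates lie in $\mathcal B$ whenever the steps decrease $f$ and $\mathcal B$ contains the level set $\{x:f(x)\le f(x_1)\}$.

## 4. Examples attaining the bounds

The factor $\rho$ belongs to a self-similar quadratic run in the plane. That run is unstable, and its directions make a fixed nonzero angle with the negative gradients. To reach it from an almost standard start, we add a tridiagonal block that dominates the early iterations and dies out later.

Let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)=\operatorname{diag}(1,\kappa)$. A *state* is a triple $(h,p,U)$ with $h,p\in\mathbb R^2$, $h\ne0$, $p^Th=0$ and $U\ge0$. The vectors $h$ and $e=p-h$ will be the planar parts of the gradient and the direction, and $U$ will be the squared norm of the rest of the gradient. The *successor* $(h',p',U')$ is given by

$$t=\frac{\|h\|^2}{e^T\Lambda e},\quad h'=h+t\Lambda e,\quad \beta\|h\|^2=\|h'\|^2-\frac{(h^Th')^2}{\|h\|^2+U},\quad p'=\beta e,\quad U'=\beta U. \tag{4.1}$$

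We call the state *obtuse* if $h^Th'<0$. Since $h^Th'=t\,e^T\Lambda p$, this is equivalent to $p^T\Lambda p<p^T\Lambda h$. Using $p^Th=0$ and $h^T\Lambda^{-1}h'=h'^T\Lambda^{-1}h'>0$, we see that the coordinates of an obtuse state satisfy

$$p^{(1)}h^{(1)}<0<p^{(2)}h^{(2)},\qquad h^{(2)}h'^{(2)}<0<h^{(1)}h'^{(1)}. \tag{4.2}$$

**Lemma 4.1** *Let $(h_k,p_k,U_k)$, $1\le k\le N+1$, be successive obtuse states with $U_1>0$ and coefficients $t_k,\beta_{k+1}$. Define the symmetric tridiagonal $N\times N$ matrix $T$ by*

$$T_{11}=\frac1{t_1},\qquad T_{kk}=\frac1{t_k}+\frac{\beta_k}{t_{k-1}}\quad(k\ge2),\qquad T_{k,k+1}=-\frac{\sqrt{\beta_{k+1}}}{t_k}.$$

*Let $u_k$ be $\sqrt{U_k}$ times the $k$th coordinate vector, and put $o_1=-u_1$ and $o_k=-u_k+\beta_ko_{k-1}$. Then the spectrum of $T$ lies in $[1,\kappa]$, and $g_k=(h_k,u_k)$, $d_k=(e_k,o_k)$, $1\le k\le N$, satisfy the relations of a quadratic run for $A=\Lambda\oplus T$.*

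**Proof** Induction gives $u_{k+1}=u_k+t_kTo_k$ for $k<N$. Also $u_k^To_k=-U_k$, and $u_{k+1}$ is orthogonal to $u_k$ and $o_k$. With (4.1), this gives

$$g_k^Td_k=-G_k,\qquad g_{k+1}^Td_k=0,\qquad \beta_{k+1}G_k=G_{k+1}-(g_{k+1}^Tg_k)^2/G_k,$$

as required.

The vectors $h_k$ satisfy (3.6) with $\Lambda$ in place of $A$, and $\Lambda h_1=(h_1-h_2)/t_1+\Lambda p_1$. Comparing coefficients, we obtain for $i=1,2$ and $z\in\mathbb R^N$, with $z_{N+1}=0$,

$$z^T(T-\lambda_iI)z=-\lambda_i\frac{p_1^{(i)}}{h_1^{(i)}}z_1^2+\sum_{k=1}^N\frac{h_{k+1}^{(i)}}{t_kh_k^{(i)}}\big(z_k-\pi_k^{(i)}z_{k+1}\big)^2,\qquad \pi_k^{(i)}=\frac{\sqrt{\beta_{k+1}}\,h_k^{(i)}}{h_{k+1}^{(i)}}. \tag{4.3}$$

By (4.2), all terms are nonnegative for $i=1$ and nonpositive for $i=2$. □

**Lemma 4.2** *Every obtuse state has a unique obtuse predecessor, which depends smoothly on it. If $U>0$, then $U/\|h\|^2$ increases to infinity along the sequence of predecessors.*

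**Proof** Given an obtuse state $(h',p',U')$, put $P=p'^T\Lambda p'>0$. With $\mu=t/\beta$, a predecessor must have

$$h=h'-\mu\Lambda p',\qquad \beta=\mu P/\|h\|^2,\qquad e=p'/\beta,\qquad U=U'/\beta.$$

These formulas satisfy (4.1) exactly when

$$\mu P+\|h'\|^2\cos^2\angle(h,h')\,\frac{\mu P}{\mu P+U'}=\|h'\|^2.$$

The predecessor is obtuse exactly when $\mu>\mu_0:=\|h'\|^2/(p'^T\Lambda h')$. At $\mu_0$ the left side is smaller than the right side, because $P<p'^T\Lambda h'$. For $\mu>\mu_0$ the angle is obtuse and increasing, so the left side has positive derivative and tends to infinity. This proves the first assertion.

Now index the predecessors by $k\to-\infty$, and put $G_k=\|h_k\|^2+U_k$. By Lemma 4.1, we may use the notation and identities of quadratic runs. From $U_k/G_k=s_kU_{k-1}/G_{k-1}$ we see that $\|h_k\|^2/G_k$ decreases to a limit $\theta\ge0$ as $k\to-\infty$, and that $s_k\to1$.

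Suppose that $\theta>0$. Then $c_k:=|\cos\angle(h_k,h_{k-1})|$ is positive and tends to zero, and $\beta_k\sim\|h_k\|^2/\|h_{k-1}\|^2$. Since $h_{k+1}\perp e_k$ in the plane, $c_{k+1}=\|p_k\|/\|e_k\|$. It follows that $\|e_k\|\sim\|h_k\|$ and

$$c_{k+1}=\frac{\beta_k\|e_{k-1}\|}{\|e_k\|}\sim\frac{\|h_k\|}{\|h_{k-1}\|},\qquad |a_k|\sim\theta c_kc_{k+1}.$$

Thus (2.4) gives $c_{k+2}/c_k\sim t_k/t_{k-1}$.

On the other hand, $(I-t_k\Lambda)h_k=h_{k+1}-t_k\Lambda p_k=o(\|h_k\|)$. So $h_k$ is asymptotically an eigenvector with eigenvalue $1/t_k$. Because $c_k\to0$, the two eigenvalues alternate. Along one parity we therefore have $c_k/c_{k+2}\to\kappa>1$ as $k\to-\infty$, which contradicts $c_k\to0$. Hence $\theta=0$. □

The rule (4.1) commutes with scaling and with sign changes of the two coordinates. By (4.2), we may therefore write an obtuse state as $h=\|h\|(\cos\phi_1,\sin\phi_1)$ and $p=\|p\|(-\sin\phi_1,\cos\phi_1)$, with $0<\phi_1<\pi/2$. We use the coordinates

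$$\phi=(\phi_1,\phi_2),\qquad \phi_2=\frac\pi2-\phi_1+\arctan\frac{\|p\|}{\|h\|},\qquad \zeta=\frac U{\|h\|^2}.$$

Let $\Phi$ be the map that (4.1) induces on $\phi$ when $\zeta=0$.

**Lemma 4.3** *The map $\Phi$ has an obtuse fixed point $\phi^*$ at which $h'=\operatorname{diag}(\rho,-\rho)h$ and $\beta=b$. Both eigenvalues of its Jacobian there have modulus $\sqrt{2-s_*}>1$.*

**Proof** The vector $h'$ is orthogonal to $e$, so it is a multiple of $(\cos\phi_2,-\sin\phi_2)$. The multiple is determined by $h'^T\Lambda^{-1}(h'-h)=0$. Also $\|p'\|/\|h'\|=\sin(\phi_1+\phi_2)\|h'\|/\|h\|$. With $q_i=\tan\phi_i$, this gives

$$\Phi(\phi)=\Big(\phi_2,\ \frac\pi2-\phi_2+\arctan W\Big),\qquad W=\frac{(\kappa-q_1q_2)(q_1+q_2)}{(\kappa+q_2^2)(1+q_1^2)}.$$

Take $q_1=q_2=q>1$, where by (2.6)

$$q^2=\kappa\,\frac{1-\rho}{1+\rho}=\frac{1+s_*\rho}{1-s_*\rho}.$$

Then $h'=\operatorname{diag}(\rho,-\rho)h$, $\cos\angle(h,h')=-s_*\rho$, and $\beta=b$. Moreover $W=\sqrt b=(q^2-1)/(2q)=\tan(2\phi_1-\pi/2)$, so this is a fixed point.

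At this point $\partial_{\phi_i}\arctan W=2s_*\rho\,q_i\partial_{q_i}\log W$, and

$$q_1\partial_{q_1}\log W=-\frac1{2\rho}-s_*\rho,\qquad q_2\partial_{q_2}\log W=\rho-\frac1{2\rho}.$$

The Jacobian thus has determinant $2-s_*>1$ and trace $2b-s_*-1\in(-2,0)$. Its eigenvalues are complex conjugates of the stated modulus. □

**Lemma 4.4** *For every $\kappa>1$ and $\epsilon>0$, there are a finite symmetric matrix $A$ with extreme eigenvalues $1,\kappa$ and a quadratic run for $A$ such that*

$$\|d_1+g_1\|\le\epsilon\|g_1\|,\qquad \|g_{k+1}\|/\|g_k\|\to\rho,\qquad \beta_k\to b.$$

**Proof** *Step 1: the early iterations.* By Lemma 4.3, there is a norm $|\cdot|$ in which the local inverse $\Phi^{-1}$ contracts near $\phi^*$ by a factor $\lambda<1$. Near $(\phi^*,0)$, the predecessor $(\phi^-,\zeta^-)$ of $(\phi,\zeta)$ satisfies

$$|\phi^--\phi^*|\le\lambda|\phi-\phi^*|+C\zeta,\qquad \zeta^-=s_*^{-1}\zeta\,\big(1+O(|\phi-\phi^*|+\zeta)\big).$$

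Fix a small $\eta>0$. For an integer $j\geq1$, start from any $\phi$ with $|\phi-\phi^*|\le\eta$ and from $\zeta=\eta s_*^j$. For $0\le i\le j$, the $i$th predecessor satisfies

$$\tfrac12\eta s_*^{j-i}\le\zeta\le2\eta s_*^{j-i},\qquad |\phi-\phi^*|\le\eta\lambda^i+C\eta s_*^{j-i}.$$

This follows by induction on $i$, since under these bounds the relative errors in the recursion for $\zeta$ sum to $O(\eta)$, independently of $j$.

The $j$th predecessor therefore lies in a compact set of obtuse states with $\zeta>0$, and this set does not depend on $j$. By Lemma 4.2 and compactness, a fixed number $j_0$ of further backward steps gives $\zeta\ge\kappa^2/\epsilon^2$.

Label the earliest state by 1, so that the state we started from has label $N=j+j_0+1$. Its successor is obtuse because $\eta$ is small. Lemma 4.1 gives a matrix $T=T(\phi)$, continuous in $\phi$, and $N$ terms of a run. An obtuse state has $\|p\|\le\kappa\|h\|$, so $\|d_1+g_1\|=\|p_1\|\le\epsilon\|g_1\|$. In the rest of this proof, constants may depend on $\kappa,\epsilon,\eta$, but not on $j$ or $\phi$.

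*Step 2: the added block.* For $k>j_0$, the numbers $|\pi_k^{(i)}|$ in (4.3) are close to $\sqrt b/\rho=\sqrt{s_*}<1$. For $k\le j_0$ they are bounded, by compactness. The powers of the weighted shift $z\mapsto(\pi_k^{(i)}z_{k+1})_k$ therefore decay geometrically, uniformly in $j$ and $\phi$. Hence

$$\sum_k\big(z_k-\pi_k^{(i)}z_{k+1}\big)^2\ge c\|z\|^2.$$

The weights in the sum in (4.3) are bounded away from zero. Thus the spectrum of $T$ lies in a fixed compact interval $\mathcal I\subset(1,\kappa)$.

Next, $\|o_k\|^2/U_k=1+\beta_k\|o_{k-1}\|^2/U_{k-1}$, and $\beta_k$ is close to $b<1$ for $k>j_0+1$. So $\|o_N\|^2\le CU_N$, and the vector $w^0=(u_N,o_N)/\|h_N\|$ satisfies

$$\|w^0\|\le Cs_*^{j/2}. \tag{4.4}$$

*Step 3: the remaining iterations.* From iteration $N$ onward, apply (2.3) with $A=\Lambda\oplus T$. Write $g=(h,u)$, $d=(e,o)$ and $w=(u,o)/\|h\|$. Let $p$ be the component of $e$ orthogonal to $h$, and define $\phi$ from $(h,p)$ as before. The relation $g^Td=-\|g\|^2$ determines the other component of $e$ and gives $e=p-(1+O(\|w\|^2))h$.

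The vectors $u$ and $o$ enter $t$ and $\beta$ only through quadratic forms. For $|\phi-\phi^*|\le\eta$ and small $w$, one step therefore has the form

$$\phi^+=\Phi(\phi)+\mathcal E_T(\phi,w),\qquad w^+=\mathcal M_T(\phi,w)\,w,$$

where the maps are continuous in $T,\phi,w$ and

$$|\mathcal E_T(\phi,w)|\le C\|w\|^2,\qquad \|\mathcal M_T(\phi,w)-\mathcal M_T^*\|\le C(|\phi-\phi^*|+\|w\|^2).$$

Here, with $t_*$ the step size at the fixed point,

$$\mathcal M_T^*=\frac1\rho\begin{pmatrix}I&t_*T\\-I&bI-t_*T\end{pmatrix}.$$

On an eigenvector of $T$ with eigenvalue $\mu$, the matrix $\rho\mathcal M_T^*$ has characteristic polynomial $x^2-(1+b-t_*\mu)x+b$. By Lemma 4.3, this polynomial has the root $\rho$ for $\mu=1$ and the root $-\rho$ for $\mu=\kappa$. For $\mu\in\mathcal I$ we thus have $|1+b-t_*\mu|<\rho+b/\rho$. Since $b<\rho^2$, both roots have modulus less than $\rho$. Compactness of $\mathcal I$ gives $\|(\mathcal M_T^*)^i\|\le C\vartheta^i$ for a fixed $\vartheta\in(0,1)$.

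Let $\mathcal Y$ be the set of sequences $(\phi^i)_{i\ge0}$ with $|\phi^i-\phi^*|\le\eta\vartheta^i$. It is convex and compact in the supremum norm. Given such a sequence, take $T$ and $w^0$ from Steps 1 and 2 with $\phi=\phi^0$, and define $w^{i+1}=\mathcal M_T(\phi^i,w^i)w^i$. The discrete Gronwall inequality gives

$$\|w^i\|\le C\vartheta^i\|w^0\|\exp\Big(C\sum_{l<i}\big(|\phi^l-\phi^*|+\|w^l\|^2\big)\Big).$$

By (4.4) and induction, $\|w^i\|\le C's_*^{j/2}\vartheta^i$ when $j$ is large. Fix $j$ so large that $|\mathcal E_T(\phi^i,w^i)|\le(1-\vartheta)\eta\vartheta^i$ for all $i$. Then

$$(\phi^i)_{i\ge0}\longmapsto\Big(\Phi^{-1}\big(\phi^{i+1}-\mathcal E_T(\phi^i,w^i)\big)\Big)_{i\ge0}$$

maps $\mathcal Y$ continuously into itself. By Schauder's theorem it has a fixed point. This fixed point continues the first $N$ terms to a quadratic run with $\phi^i\to\phi^*$ and $w^i\to0$. Lemma 4.3 now gives the two limits. □

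**Theorem 4.1** *Let $\kappa>1$, $\epsilon>0$ and $0<\delta<\sigma<1/2$. There are $n$, a strongly convex function $f\in C^\infty(\mathbb R^n)$ with Lipschitz gradient, and a point $x_1$ with the following properties.*

(i) *Assumption A holds with $MD\le\epsilon$, and $\mathcal B$ contains the level set of $x_1$.*

(ii) *With exact line searches, every step of Algorithm 2.1 satisfies (1.3), and*

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=\rho,\qquad \lim_{k\to\infty}\beta_k=b.$$

**Proof** Take the run of Lemma 4.4 with a small parameter $\epsilon'$, scaled so that $\|g_1\|=1$. Put $x_k=A^{-1}g_k$ and

$$\tilde g=-\frac{v_1}{s_2\|v_1\|^2}.$$

Since $g_2^Td_1=0$, we have $|\cos\alpha_2|\le\epsilon'$, and therefore $\|\tilde g-g_1\|\le C\epsilon'$. Fix a smooth function $\omega$ that equals 1 near 0 and vanishes on $[1,\infty)$, and define

$$f(x)=\tfrac12x^TAx+\omega\Big(\frac{\|x-x_1\|^2}{\ell^2}\Big)(\tilde g-g_1)^T(x-x_1). \tag{4.5}$$

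For $k\ge2$ we have $x_k^TAx_k=E_k\le(1-c)E_1$. So we can choose $\ell>0$, depending only on $\kappa$, such that the closed ball of radius $\ell$ about $x_1$ contains neither 0 nor any later iterate.

The first three derivatives of the added term have operator norms at most $C\epsilon'$, independently of $n$. For small $\epsilon'$, the function $f$ is therefore strongly convex, and (i) holds with $x^*=0$, $D\le C$ and $M\le C\epsilon'$.

The gradient of $f$ is $\tilde g$ at $x_1$ and $g_k$ at $x_k$ for $k\ge2$. The ray from $x_1$ along $-\tilde g$ contains $x_2$, and $g_2\perp\tilde g$, so the first exact search ends at $x_2$. The first two gradients are orthogonal, so the next normalized direction is

$$-\frac{\tilde g}{\|\tilde g\|^2}-\frac{g_2}{G_2}=s_2v_1-\frac{g_2}{G_2}=v_2.$$

From then on the algorithm follows the given run. Each exact step decreases $f$ by $(\frac12+O(\epsilon'))t_k|g_k^Td_k|$, so (1.3) holds for small $\epsilon'$. □

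**Theorem 4.2** *Let $\kappa>1$ and $0<\delta<\sigma<1/2$. There are a function $f\in C^\infty(\mathbb R^4)$ satisfying Assumption A, with bounded level sets and Lipschitz gradient, and a starting point from which Algorithm 2.1 with global line minimization satisfies (1.3), converges to $x^*$, and has $\|g_{k+1}\|=\bar\rho\|g_k\|$ for all $k\ge2$.*

**Proof** Identify $\mathbb R^4$ with $\mathbb C^2$, and let $A=\operatorname{diag}(\lambda_1,\lambda_2)=\operatorname{diag}(1,\kappa)$. Choose $\theta\in(0,\pi/4)$ with $\cos2\theta=\bar\rho^2$, and put

$$z_1=-z_2=\bar\rho e^{i\theta},\qquad t=\frac{2(1+\bar\rho^2)}{\kappa+1},\qquad g_k=(z_1^k,z_2^k),\qquad d_k=-\Big(\frac{z_1^k}{1-\bar z_1},\frac{z_2^k}{1-\bar z_2}\Big).$$

By (1.4), $|1-z_j|^2=t\lambda_j$. Hence $g_{k+1}=g_k+tAd_k$ and $d_{k+1}=-g_{k+1}+\bar\rho^2d_k$. Consecutive gradients are orthogonal because $z_1+z_2=0$. Also

$$g_{k+1}^Td_k=-\bar\rho^{2k}\operatorname{Re}\frac{2z_1^2}{1-z_1^2}=0,$$

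because $\operatorname{Re}z_1^2=|z_1|^4$. These identities hold for all integers $k$, so they define a quadratic run with $s_k\equiv1$.

Define $f$ by (4.5). Now $\tilde g-g_1\perp v_1$, so the added term vanishes on the first search line. For small $\ell$, we have $f>f(x_2)$ on the support of that term. Thus each $x_{k+1}=A^{-1}g_{k+1}$ is the global minimizer on its search line, and the algorithm follows the run as in Theorem 4.1. Each decrease equals $\frac12t_k|g_k^Td_k|$, so (1.3) holds. □

## 5. Conclusion

Close to a nondegenerate minimizer with Lipschitz Hessian, and with a small total line search error, the convergence theorem of Wei, Huang and Tao can be strengthened to linear convergence with factor $\rho(\kappa)$. No smaller factor holds uniformly in the dimension, even with exact line searches. For convergent runs with summable errors from arbitrary starting points, the best factor is $\bar\rho(\kappa)$. Both factors correspond to a number of iterations per digit of order $\kappa$. The examples satisfy the assumptions and the SWP conditions of [12], so the lower bounds apply to the algorithm stated there.

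These are worst-case results. The orbit attaining $\rho$ is unstable, and we make no claim about typical starting points. The dimension in Theorem 4.1 depends on $\kappa$, $\epsilon$ and $\delta$, and we have not estimated it. The upper bounds do not cover line search errors that persist at a fixed tolerance.
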